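\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The convergence radius of alternating cyclic extrapolation: sharp
exponents at fixed points with a symmetric Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case convergence radius of alternating cyclic extrapolation (ACX) is
determined up to constant factors. Suppose the mapping $F$ has an $M$-Lipschitz
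Jacobian and that $I-F'$ is symmetric at the fixed point, with spectrum in
$[\lambda,\Lambda]$, where $0<2\lambda\leq\Lambda$. For any periodic sequence of
orders with maximum $p$, the radius of unsafeguarded ACX is of order
$M^{-1}\min\{\lambda,\lambda^{p-2},\Lambda^{2-p}\}$, with constants depending
only on the orders. For bounded $\Lambda$, squared and cubic extrapolations thus
have a radius comparable to that of Newton's method, while each further order
costs a factor $\lambda$. This loss is realized by attracting cycles on strongly
convex functions of two variables. The threshold at three mappings also limits
other methods. When $\Lambda/\lambda$ is fixed and the initial distance is
$\varepsilon\lambda/M$ with $\varepsilon$ small, no extrapolation from up to
$c\varepsilon/\lambda$ consecutive mappings improves on the best worst-case
error ratio for three mappings by more than $O(\varepsilon)$.
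\end{abstract}

\section{Introduction}

Consider a slowly converging iteration $x\mapsto F(x)$ on $\R^n$ with fixed
point $x^\ast$. An extrapolation method computes a few consecutive mappings,
combines them into a new estimate of $x^\ast$, and restarts. The squared
extrapolation of \citet{RS02} needs two mappings. It descends from the step
lengths of \citet{Lem71} and \citet{BB88}, and was carried over to nonlinear
problems as SQUAREM by \citet{VR08}. \citet{LS21} extended it to any order
$p\geq2$. With $\Delta^0x=x$ and $\Delta^{j+1}x=\Delta^jF(x)-\Delta^jx$, the
$p$-order extrapolation from $x$ is
\begin{equation}
x^{+}=\sum_{j=0}^{p}\binom{p}{j}(\sigma^{(p)})^{j}\Delta^{j}x,\qquad
\sigma^{(p)}=\frac{|\langle\Delta^{p}x,\Delta^{p-1}x\rangle|}
{\|\Delta^{p}x\|^{2}}.\label{eq:acx}
\end{equation}
Letting the order vary periodically gives the alternating cyclic extrapolation
method (ACX).

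That paper proves Q-linear convergence on linear systems with a symmetric
positive definite matrix $Q$, in the norm induced by $Q^{-1}$ and with a bound
common to all orders. A first-order expansion is then used to argue that
nonlinear mappings behave in the same way close to $x^\ast$. The experiments use
orders two and three, and higher orders are left as a possibility. We ask how
far from $x^\ast$ the linear result remains valid, and how this distance depends
on the order.

A natural benchmark is Newton's method. Let $Q=I-F'(x^\ast)$ be symmetric with
spectrum in $[\lambda,\Lambda]$, $\lambda>0$, and let $F'$ be $M$-Lipschitz.
Newton's method for $x-F(x)=0$ converges from any distance below $2\lambda/(3M)$
\citep{Rh78,TW79}, and a second fixed point may lie at a distance of order
$\lambda/M$.

Less is known about methods built on differences of iterates. Local linear
convergence was proved for the cyclic Barzilai--Borwein method by
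\citet{DHSZ06}, and \citet{YY26} found the sharp local rate of the
Barzilai--Borwein method. For polynomial extrapolation, the usual approach
treats the nonlinear part of $F$ as a perturbation and limits its effect by
penalizing or capping the weights given to the iterates \citep{SAB16,LZ26}. The
closest quantitative work is that of \citet{BTA20}, who obtain explicit
neighborhoods in this way, with an error term that grows with the cap. ACX has
no such cap. Its weights have $\ell_1$ norm $(2\sigma^{(p)}-1)^p$ when
$\sigma^{(p)}\geq1$, which can be of order $\lambda^{-p}$. Multiplying a Taylor
remainder $M\|x-x^\ast\|^2$ by these weights gives a useful bound only at
distances of order $\lambda^p/M$. On the negative side, \citet{QLD26} construct
cycles for Anderson acceleration and obtain a threshold for global convergence
in terms of the contraction constant. We know of no earlier matching bounds on
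the local radius of ACX, even for $p=2$.

A scalar example suggests that $\lambda^p/M$ is too pessimistic. Let
$F(x)=x-\lambda x-N(x)$, with $\lambda$ small, $N(0)=N'(0)=0$ and $|N''|\leq M$.
Consecutive iterates are about $\lambda|x|$ apart. On the short stretch visited
during one extrapolation, $N$ departs from its tangent by only
$O(M\lambda^2x^2)$, although this departure may change freely from one iterate
to the next. Informally, for $|x|\ll\lambda/M$,
\[
\Delta^px\approx(-\lambda)^px+O(M\lambda^2x^2).
\]
The second term catches up with the first at $|x|\approx\lambda^{p-2}/M$, which
is well inside the Newton ball only if $p\geq4$. This computation is far from a
proof in several dimensions. The step length is itself computed from the
perturbed differences, the matrix $\sigma^{(p)}Q$ may have norm
$\Lambda/\lambda$, and the relative progress available to absorb the errors may
be of order $\lambda/\Lambda$.

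The exponent is nevertheless the right one. For $\Lambda\geq2\lambda$ and any
periodic sequence of orders with maximum $p$, the worst-case radius of
(\ref{eq:acx}) is
\begin{equation}
\frac1M\min\{\lambda,\ \lambda^{p-2},\ \Lambda^{2-p}\}\label{eq:main}
\end{equation}
up to constants that depend only on the orders. When $\Lambda$ is bounded, as it
is for a contraction, two and three are therefore exactly the orders that keep
the Newton radius as $\lambda\to0$. Section \ref{sec:setting} sets up the
problem for a general degree of smoothness. Section \ref{sec:conv} proves
Q-linear convergence in the Euclidean norm within the stated radius. Section
\ref{sec:cycles} shows that the radius cannot be enlarged, by constructing
attracting cycles in the plane.

Section \ref{sec:all} turns to arbitrary extrapolation formulas, in the regime
where $\Lambda/\lambda$ is fixed and $\lambda$ is small. Starting at a small
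fixed fraction of the Newton radius, a run of order $1/\lambda$ consecutive
mappings locates $x^\ast$ essentially no better, in the worst case, than its
first three. Section \ref{sec:appl} applies the results to gradient descent and
to the SQUAREM step length.

\section{Cyclic extrapolations of smooth mappings}\label{sec:setting}

Given orders $p_1,\dots,p_P\geq2$, the method ACX$^{p_1,\dots,p_P}$ computes
$x_{k+1}=x_k^+$ from (\ref{eq:acx}) with order $p_{(k\bmod P)+1}$, and stops if
it reaches a fixed point of $F$. No safeguard or stabilization mapping is added.
All norms are Euclidean norms or the operator norms they induce.

Let $s>1$ be the degree of smoothness, and set $h=\lceil s\rceil-1$ and
$\beta=\min\{s-1,1\}$. For $0<\lambda\leq\Lambda$ and $M>0$, the class
$\cF_s(\lambda,\Lambda,M)$ consists of the $C^h$ mappings $F:\R^n\to\R^n$, in
any dimension $n$ and with a designated fixed point $x^\ast$, such that
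$Q=I-F'(x^\ast)$ is symmetric with spectrum in $[\lambda,\Lambda]$ and, for all
$x,y$,
\begin{equation}
\|D^jF(x)\|\leq M^{j-1}\quad(2\leq j\leq h),\qquad
\|D^hF(x)-D^hF(y)\|\leq M^{s-1}\|x-y\|^{s-h}.\label{eq:class}
\end{equation}
The case $s=2$ is that of an $M$-Lipschitz Jacobian. Symmetry is required only
at $x^\ast$. The radius will be determined under the restriction
\begin{equation}
s\geq2\quad\text{or}\quad\Lambda\leq2,\label{eq:restr}
\end{equation}
in terms of the quantities
\[
\gamma_p=\max\Big\{\frac1\beta,\frac{p-s}{s-1}\Big\},\qquad
R_p=\min\{\lambda^{\gamma_p},\Lambda^{2-p}\}.
\]
For $s=2$, $R_p/M$ equals (\ref{eq:main}). The value of $R_p$ is unchanged if
$\lambda$ is replaced by $\underline\lambda=\min\{\lambda,1\}$ and $\Lambda$ by
$\max\{\Lambda,1\}$. It follows that $R_p$ is nonincreasing in $p$ and that
\begin{equation}
R_p\leq1,\qquad R_p^\beta\leq\lambda,\qquad
R_p^{s-1}\leq\underline\lambda^{\max\{1,p-s\}}.\label{eq:R}
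\end{equation}

ACX commutes with translations and dilations of $\R^n$. Replacing $F$ by
$x\mapsto M(F(x^\ast+x/M)-x^\ast)$, we may take $M=1$ in all proofs, and
$x^\ast=0$ when convenient. Then
\begin{equation}
F(x)=x-Qx-N(x),\qquad\|N'(x)\|\leq\|x\|^\beta,\qquad
\|N(x)\|\leq\|x\|^{1+\beta}.\label{eq:N}
\end{equation}

\section{Convergence of ACX for nonlinear mappings}\label{sec:conv}

In this section, the positive constants $c,C$ and those implied by $O(\cdot)$
depend only on $p$ and $s$. Let $F\in\cF_s(\lambda,\Lambda,1)$ with $x^\ast=0$,
assume (\ref{eq:restr}), and fix a point $x$ with $r=\|x\|>0$. For a scale
$\tau>0$, define
\begin{equation}
T=\tau Q,\qquad u_j=(-\tau)^j\Delta^jx,\qquad w_j=u_{j+1}-Tu_j.\label{eq:uw}
\end{equation}
For a linear mapping, the defects $w_j$ vanish and $u_j=T^jx$. In general, $u_j$
can be far from $T^jx$, because each defect is multiplied by powers of a large
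matrix. The proof avoids this comparison and uses only the size of the defects.
It rests on three lemmas, whose proofs are in the appendix.

\begin{lemma}\label{lem:defect}
Let $r\leq\varepsilon R_p$ with $0<\varepsilon\leq1$, let
$\tau\in[1/(2\Lambda),4/\lambda]$, and let $0\leq j\leq p-1$. Put
$U_j=\max_{1\leq i\leq j}\|u_i\|$, with $U_0=0$. If $U_j\leq2^pr$, then
\[
\|w_j\|\leq C\varepsilon^\beta\big(\tau\lambda r+U_j^2/r\big).
\]
In particular, $\|w_j\|=O(\varepsilon^\beta r)$.
\end{lemma}

The second lemma shows that the ACX step length is a scale at which Lemma
\ref{lem:defect} applies.

\begin{lemma}\label{lem:step}
If $r\leq cR_p$, then $\langle\Delta^px,\Delta^{p-1}x\rangle<0$, and
$\sigma=\sigma^{(p)}$ satisfies
\[
\frac1{2\Lambda}\leq\sigma\leq\frac4\lambda,\qquad
\sigma^j\|\Delta^jx\|\leq2^pr\quad(0\leq j\leq p-1).
\]
\end{lemma}

The third is a descent inequality whose constants do not involve $\|T\|$.

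\begin{lemma}\label{lem:descent}
Let $T$ be any symmetric positive semidefinite matrix, and let $u_0,\dots,u_p$
be any vectors with $\|u_p\|^2=\langle u_p,u_{p-1}\rangle$. Put
\[
V=\max_{j<p}\|u_j\|,\qquad W=\max_{j<p}\|u_{j+1}-Tu_j\|,\qquad
E=\sum_{j<p}\langle u_j,Tu_j\rangle.
\]
Then
\[
\Big\|\sum_{j=0}^p(-1)^j\binom pju_j\Big\|^2\leq
\|u_0\|^2-\tfrac12\langle u_0,Tu_0\rangle-cE+CVW.
\]
\end{lemma}

\begin{theorem}\label{thm:conv}
For every $p\geq2$ and $s>1$ there is $c>0$ with the following property. Let
$F\in\cF_s(\lambda,\Lambda,M)$, where $s\geq2$ or $\Lambda\leq2$. If
$0<\|x-x^\ast\|\leq cR_p/M$, then the extrapolation of any order from $2$ to $p$
is well defined at $x$ and
\[
\|x^+-x^\ast\|^2\leq\Big(1-\frac{\lambda}{4\Lambda}\Big)\|x-x^\ast\|^2.
\]
Hence ACX with any sequence of such orders converges Q-linearly from every point
of this ball.
\end{theorem}

\begin{proof}
Take $M=1$ and $x^\ast=0$. Since $R_p$ is nonincreasing, it is enough to treat
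the order $p$ and then take the smallest of finitely many constants. Let
$r\leq\varepsilon R_p$ with $\varepsilon$ small, and use (\ref{eq:uw}) with
$\tau=\sigma=\sigma^{(p)}$. By the sign given in Lemma \ref{lem:step}, formula
(\ref{eq:acx}) reads
\[
x^+=\sum_{j=0}^p(-1)^j\binom pju_j,\qquad\|u_p\|^2=\langle u_p,u_{p-1}\rangle.
\]
The same lemma gives $V\leq2^pr$ and allows us to apply Lemma \ref{lem:defect},
so that
\[
VW\leq C\varepsilon^\beta(\sigma\lambda r^2+U_{p-1}^2).
\]
Both terms on the right can be compared with $E$. First,
$\sigma\lambda r^2\leq\langle u_0,Tu_0\rangle\leq E$. Second, for
$1\leq j\leq p-1$, the Cauchy--Schwarz inequality for the form defined by $T$
gives
\[
\|u_j\|^2=\langle u_j,Tu_{j-1}\rangle+\langle u_j,w_{j-1}\rangle\leq E+VW.
\]
Therefore $VW\leq C\varepsilon^\beta(2E+VW)$, and $VW=O(\varepsilon^\beta E)$
for small $\varepsilon$. After a further reduction of $\varepsilon$, the last
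two terms in Lemma \ref{lem:descent} have a nonpositive sum. We are left with
\[
\|x^+\|^2\leq r^2-\tfrac12\sigma\lambda r^2\leq
\Big(1-\frac\lambda{4\Lambda}\Big)r^2,
\]
as claimed.
\end{proof}

\section{Attracting cycles and the sharp radius}\label{sec:cycles}

A periodic ACX sequence is called an \emph{attracting cycle} if it attracts the
sequences generated from all nearby starting points. To construct one, we alter
a quadratic function so that one extrapolation per period sees a wrong $p$th
difference. That extrapolation will undo exactly the progress made by the
others. Constants in this section depend only on $s$ and on the list of orders.
The following fact, proven in the appendix, is used to stabilize the cycle while
keeping $F$ a gradient mapping.

\begin{lemma}\label{lem:nil}
Let $K$ and $X$ be real $2\times2$ matrices with $\det K<0$. There is a
symmetric matrix $H$ such that $K(X+H)$ is nilpotent and
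$\|H\|\leq\|X\|\,(1+2\|K\|\,|\det K|^{-1/2})$.
\end{lemma}

\begin{theorem}\label{thm:cycle}
Fix $s>1$ and orders $p_1,\dots,p_P\geq2$ with maximum $p$. There are
$\nu_0\in(0,1/4]$ and $C>0$ with the following property. Let $M>0$ and suppose
that either
\begin{itemize}
\item[(a)] $0<\nu\leq\nu_0$ and $\bar r=C\nu^{(p-s)/(s-1)}/M$, or
\item[(b)] $\nu\geq1/\nu_0$, $s\geq2$ and $\bar r=C\nu^{2-p}/M$.
\end{itemize}
Then there is $f\in C^\infty(\R^2)$ such that $F(x)=x-\nabla f(x)$ belongs to
$\cF_s(\nu,2\nu,M)$ with $x^\ast=0$, and ACX$^{p_1,\dots,p_P}$ has an attracting
cycle in $\{0<\|x\|<\bar r\}$. In case (a) with $p\geq3$, the function $f$ is
strongly convex and $\|\nabla^2f-\diag(\nu,2\nu)\|\leq C\nu^{p-1}$ everywhere.
\end{theorem}

\begin{proof}
Writing the list of orders twice, we may assume that $P$ is even. All
extrapolations will be smooth near the cycle, so attraction at one phase of the
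list implies attraction at every phase. We may thus also assume $p_1=p$. Let
$A=\diag(1,2)$, and let $\Gamma$ be the group of the four matrices
$\diag(\pm1,\pm1)$.

\smallskip\noindent\emph{The unaltered extrapolations.}
For the mapping $x\mapsto x-\nu Ax$, the extrapolation of order $q$ is
$S_q(x)=(I-tA)^qx$ with $t=x\tr A^{2q-1}x/x\tr A^{2q}x$, whatever the value of
$\nu$. Here
\[
1-t=\frac{2^{2q-1}(x^{(2)})^2}{x\tr A^{2q}x},\qquad
1-2t=-\frac{(x^{(1)})^2}{x\tr A^{2q}x}.
\]
As in the planar analysis of \citet{BB88}, logarithms make the recurrence for
the direction affine. Off the axes, put $\xi=\log|x^{(1)}|$ and
$v=\log|x^{(2)}/x^{(1)}|$. Then $S_q$ lowers $\xi$ by a positive smooth function
of $v$, and sends $v$ to $(1-2q)(v+q\log2)$. Since $P-1$ is odd, the composition
$S=S_{p_P}\circ\dots\circ S_{p_2}$ acts as
\begin{equation}
(\xi,v)\mapsto(\xi-g(v),\ b-av),\qquad g>0\text{ smooth},\quad a>0.\label{eq:S}
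\end{equation}

\smallskip\noindent\emph{Closing the cycle.}
Suppose that $\Delta^jy=(-\nu A)^jy$ for $j<p$, but that
$\Delta^py=(-\nu)^p\omega$ for some vector $\omega$ with
$\langle\omega,A^{p-1}y\rangle>0$. The $p$-order extrapolation from $y$ is then
\[
Z(y,\omega)=\sum_{j<p}\binom pj(-t)^jA^jy+(-t)^p\omega,\qquad
t=\frac{\langle\omega,A^{p-1}y\rangle}{\|\omega\|^2}.
\]
Any $t>1$ is obtained by taking $\omega=A^{p-1}y/t$, and
\begin{equation}
Z(y,A^{p-1}y/t)=(-1)^{p-1}\psi(tA)y,\qquad
\psi(t)=(t-1)\big(t^{p-1}-(t-1)^{p-1}\big).\label{eq:psi}
\end{equation}
On $(1,\infty)$, the function $\psi$ rises from $0$ to $\infty$ and has a
positive derivative. The step (\ref{eq:psi}) adds $\log\psi(t)$ to $\xi$ and
$d(t)=\log(\psi(2t)/\psi(t))$ to $v$. When followed by $S$, it fixes the value
$v(t)=(b-a\,d(t))/(1+a)$, and at this value it changes $\xi$ by
\[
\log\psi(t)-g\big(v(t)+d(t)\big).
\]
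This continuous function of $t$ tends to $-\infty$ as $t\downarrow1$, because
$g>0$. It tends to $+\infty$ as $t\to\infty$, because $d(t)\to(p-1)\log2$. Fix a
$t$ at which it vanishes, and set
\[
y_1=y=(1,e^{v(t)})\tr,\quad\omega_0=A^{p-1}y/t,\quad y_2=Z(y,\omega_0),\quad
y_{k+1}=S_{p_k}(y_k)\quad(2\leq k\leq P).
\]
Then $y_{P+1}=\Sigma y$ for some $\Sigma\in\Gamma$. Since each $S_q$ lowers
$\xi$,
\begin{equation}
|y_k^{(1)}|>1=y_1^{(1)}\qquad(2\leq k\leq P).\label{eq:sep}
\end{equation}
None of these objects depends on $\nu$.

\smallskip\noindent\emph{Stabilizing the cycle.}
Let $Z_y$ and $Z_\omega$ be the partial derivatives of $Z$ at $(y,\omega_0)$,
and let $K=\Sigma S'(y_2)Z_\omega$. We claim that $\det K<0$. The map
$x\mapsto\Sigma S((-1)^{p-1}x)$ sends the positive quadrant to itself, and it
reverses orientation by (\ref{eq:S}). Hence $\det(\Sigma S'(y_2))<0$. Next, let
$z=A^{p-1}y$ and let $z^\perp\neq0$ be orthogonal to $z$. Moving $\omega$ in the
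direction $z^\perp$ leaves $t$ unchanged to first order, while the derivative in
the direction $z$ follows from (\ref{eq:psi}). This gives
\[
Z_\omega z^\perp=(-t)^pz^\perp,\qquad Z_\omega z=(-1)^pt^2A\psi'(tA)y.
\]
In the basis $(z,z^\perp)$, the matrix $Z_\omega$ is triangular and both
diagonal entries have the sign of $(-1)^p$. So $\det Z_\omega>0$, which proves
the claim.

Put $J=(I-\nu A)^{p-1}$, $\bar\nu=\max\{1,\nu\}^{p-1}$ and $\hat J=J/\bar\nu$.
For $\nu\leq1/4$ or $\nu\geq4$, the matrices $\hat J$ and $\hat J^{-1}$ are
uniformly bounded and $\det\hat J>0$. For a symmetric matrix $H$, define
\begin{equation}
\omega(x)=\omega_0+(A^p+H\hat J)(x-y),\qquad
\Phi(x)=\Sigma S\big(Z(x,\omega(x))\big).\label{eq:omega}
\end{equation}
Then $\Phi(y)=y$ and $\Phi'(y)=K(X+H)\hat J$, where
$X=(Z_\omega^{-1}Z_y+A^p)\hat J^{-1}$. This derivative is similar to
$\hat JK(X+H)$. Applying Lemma \ref{lem:nil} to $\hat JK$ and $X$, we choose
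$H$, bounded uniformly in $\nu$, so that $\Phi'(y)$ is nilpotent. The point $y$
is now an attracting fixed point of $\Phi$.

\smallskip\noindent\emph{Constructing the function.}
Let $\ell=\nu$ in case (a) and $\ell=\nu^{p-1}$ in case (b), so that
$\ell\leq\bar\nu$. Up to the action of $\Gamma$, the cycle is to evaluate $F$ at
the points $(I-\nu A)^iy_k$ with $1\leq k\leq P$ and $0\leq i<p_k$. Their first
coordinates have moduli $|1-\nu|^i|y_k^{(1)}|$. The point $Jy$ corresponds to
$(k,i)=(1,p-1)$. By (\ref{eq:sep}), if $\nu_0$ is small enough, the modulus for
every other pair differs from that of $Jy$ by at least $2c_0\ell$, for some
constant $c_0>0$. Reducing $c_0$, we may also assume that $Jy$ is at distance at
least $2c_0\ell$ from the axes.

Since $H$ is symmetric, the affine vector field
\[
x\mapsto-(-\nu)^p\big[\omega_0-A^py+H(x-Jy)/\bar\nu\big]
\]
is the gradient of a quadratic polynomial that vanishes at $Jy$. Multiply this
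polynomial by $\chi_0((x-Jy)/(c_0\ell))$, where $\chi_0$ is a fixed smooth
cutoff that equals $1$ near $0$ and is supported in the unit disc. Let $\varphi$
be the sum of the four images of the product under $\Gamma$; their supports are
disjoint and miss the origin. With $N=\nabla\varphi$, we have
\begin{equation}
\|D^jN\|\leq C\nu^p\ell^{-j}\qquad(0\leq j\leq h+1).\label{eq:bump}
\end{equation}
Set $f(x)=\frac\nu2x\tr Ax+\varphi(x)$, so that $F(x)=x-\nu Ax-N(x)$.

The field $N$ vanishes near all the evaluation points listed above except $Jy$.
Near $y_2,\dots,y_P$, the extrapolations are therefore $S_{p_2},\dots,S_{p_P}$.
For $x$ near $y$, the differences of order below $p$ are unaltered, and
\[
\Delta^px=(-\nu A)^px-N(Jx)=(-\nu)^p\omega(x)
\]
with $\omega(x)$ as in (\ref{eq:omega}). Thus $P$ extrapolations send $x$ to
$\Sigma\Phi(x)$. As $F$ commutes with $\Gamma$, $2P$ extrapolations send $x$ to
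$\Phi(\Phi(x))$. We have found an attracting cycle whose points have norms
between two positive constants. In case (a), (\ref{eq:bump}) gives
$\|\nabla^2f-\nu A\|\leq C\nu^{p-1}$, which implies strong convexity if $p\geq3$
and $\nu_0$ is small.

\smallskip\noindent\emph{Rescaling.}
Replace $f(x)$ by $r^2f(x/r)$. The cycle is dilated by $r$ and the range of the
Hessian is unchanged. The right-hand side of (\ref{eq:bump}) becomes
$C\nu^pr(\ell r)^{-j}$. Combining the bounds for $j=h$ and $j=h+1$, the H\"older
constant in (\ref{eq:class}) is at most $C\nu^pr(\ell r)^{-s}$. So
(\ref{eq:class}) holds with $M=1$ provided that
\[
C\nu^pr\leq(\ell r)^j\qquad\text{for all real }j\in[1+\beta,s].
\]
In case (a), it suffices that $r\geq C'\nu^{(p-j)/(j-1)}$ for these $j$, and the
strongest requirement is the one for $j=s$. In case (b), we have $j\geq2$, and
$r=C'\nu^{2-p}$ gives $\nu^pr=C'\nu^2$ and $\ell r=C'\nu$. The condition holds
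for a large enough constant $C'$.
\end{proof}

Define the \emph{radius} $\rho$ of ACX$^{p_1,\dots,p_P}$ as the supremum of the
numbers $r$ such that, for every mapping in $\cF_s(\lambda,\Lambda,M)$, the
method is well defined and converges to $x^\ast$ whenever
$\|x_0-x^\ast\|\leq r$.

\begin{corollary}\label{cor:radius}
Let $\Lambda\geq2\lambda$, assume $s\geq2$ or $\Lambda\leq2$, and let
$p=\max_jp_j$. Then
\[
\frac cM\min\{\lambda^{\gamma_p},\Lambda^{2-p}\}\ \leq\ \rho\ \leq\
\frac CM\min\{\lambda^{\gamma_p},\Lambda^{2-p}\},
\]
where $c$ and $C$ depend only on $s$ and the orders. The same bounds hold if the
class is restricted to mappings of the form $x-\nabla f(x)$ in dimension at most
two.
\end{corollary}

\begin{proof}
The left inequality is Theorem \ref{thm:conv}. For the right one, take $M=1$.
The scalar mapping $x-\lambda x+|x|^{1+\beta}/4$ belongs to the class and has a
second fixed point at $(4\lambda)^{1/\beta}$, so
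$\rho\leq(4\lambda)^{1/\beta}$. If $\lambda>\nu_0$, this already gives
$\rho\leq C\lambda^{\gamma_p}$. If $\lambda\leq\nu_0$, it does so together with
Theorem \ref{thm:cycle}(a) for $\nu=\lambda$.

If $\Lambda\geq2/\nu_0$, then $s\geq2$, and Theorem \ref{thm:cycle}(b) for
$\nu=\Lambda/2$ gives $\rho\leq C\Lambda^{2-p}$. Otherwise
$\rho\leq(8/\nu_0)^{1/\beta}\leq C\Lambda^{2-p}$.
\end{proof}

For $\Lambda\leq2$, the corollary describes a trade between order and
smoothness as $\lambda\to0$. If $s\geq2$, the radius is of order $\lambda/M$
exactly when
\[
p\leq2s-1.
\]
Each additional derivative thus pays for two additional orders. If $1<s<2$, only
the squared method attains the ceiling $\lambda^{1/(s-1)}/M$ set by a second
fixed point. The schemes ACX$^{3,2}$ and ACX$^{3,3,2}$ of \citet{LS21} then have
the smaller radius $\lambda^{(3-s)/(s-1)}/M$, up to constants.

\section{A limit for all extrapolation methods}\label{sec:all}

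One might hope that a different formula could make better use of a fourth or
fifth mapping. To test this, fix $\kappa>1$ and consider a cluster of slow
components, with spectrum in $[\lambda,\kappa\lambda]$ and $\lambda$ small. The
best error ratio that can be guaranteed from $m$ consecutive mappings is
\[
\cE_m(r)=\inf_\Phi\ \sup\
\frac{\|\Phi(x_0,F(x_0),\dots,F^m(x_0))-x^\ast\|}{r}.
\]
The supremum is over $F\in\cF_s(\lambda,\kappa\lambda,M)$ and
$\|x_0-x^\ast\|\leq r$. The infimum is over all functions $\Phi$, which may
depend on $r$ and on the parameters of the class.

Let $P_d$ be the Chebyshev polynomial of degree $d$ for the interval
$[1,\kappa]$, normalized by $P_d(0)=1$. Its maximum modulus on this interval is
\[
\theta_d=\frac{2}{q^d+q^{-d}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
and $P_d(a_i)=(-1)^i\theta_d$ at points $1=a_0<\dots<a_d=\kappa$. For linear
mappings, the best ratio is $\theta_m$, which decreases geometrically in $m$. It
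is attained by Chebyshev acceleration \citep{GV61}. Its optimality comes from a
classical argument that reflects the problem in a Krylov subspace; see
\citet{TW84} and \citet{Nem92}. We use the same reflection. The new step is a
small perturbation that keeps a long orbit inside a Krylov subspace of low
dimension.

\begin{theorem}\label{thm:all}
Fix $s>1$, $\kappa>1$ and an integer $d\geq2$. There are $0<c\leq1\leq C$,
depending only on $s,\kappa,d$, such that the following holds whenever
$d\leq m\leq c/\lambda$ and $0<Mr\leq1$.
\begin{itemize}
\item[(a)] If $Mr\leq\varepsilon\lambda^{\gamma_d}$ with $\varepsilon\leq c$,
then $\cE_m(r)\leq\cE_d(r)\leq\theta_d+C\varepsilon^\beta$.
\item[(b)] If $(Mr)^{s-1}\geq C\lambda(m\lambda)^{d-s}$, then
$\cE_m(r)\geq\theta_d$. This remains true if the supremum is restricted to
mappings $x-\nabla f(x)$ with $f\in C^\infty(\R^{d+1})$ strongly convex.
\end{itemize}
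\end{theorem}

\begin{proof}
Take $M=1$ and $c\leq1/\kappa$, so that $\Lambda=\kappa\lambda\leq1$ and
$R_d=\lambda^{\gamma_d}$.

(a) Take $x^\ast=0$ and use (\ref{eq:uw}) at $x_0\neq0$ with
$\tau=1/(2\Lambda)$. Then $\|T\|\leq1/2$. Lemma \ref{lem:defect} with $p=d$
shows by induction that $\|u_j\|\leq\|x_0\|$ and
$\|w_j\|=O(\varepsilon^\beta\|x_0\|)$ for $j<d$. Hence
$u_j=T^jx_0+O(\varepsilon^\beta r)$ for $j\leq d$. Writing
$P_d(t)=1+\sum_{j=1}^dc_jt^j$, we get
\[
x_0+\sum_{j=1}^dc_j(-\lambda)^{-j}\Delta^jx_0
=x_0+\sum_{j=1}^dc_j(2\kappa)^ju_j=P_d(Q/\lambda)x_0+O(\varepsilon^\beta r).
\]
The formula on the left uses $d$ mappings, commutes with translations, and is
exact if $x_0=x^\ast$. This proves (a).

(b) Let $A=\diag(a_0,\dots,a_d)$, and let $v$ be a unit vector whose squared
coordinates are proportional to $1/(a_i\prod_{l\neq i}|a_i-a_l|)$. The vectors
$Av,\dots,A^dv$ span a hyperplane $\cH$ of $\R^{d+1}$. For $1\leq j\leq d$, the
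product $\langle P_d(A)v,A^jv\rangle$ is a multiple of
$\sum_ia_i^{j-1}/\prod_{l\neq i}(a_i-a_l)$. This is a divided difference of
order $d$ of $t^{j-1}$, so it is zero. Thus $\nn=P_d(A)v/\theta_d$ is a unit
normal to $\cH$. Since $v-P_d(A)v\in\cH$, we have $\nn\tr v=\theta_d$.

Start from $x_0=0$ with the linear mapping $F_0(x)=x-\lambda A(x-rv)$, whose
fixed point is $rv$. Let $\Pi$ be the orthogonal projection on $\cH$ and
$\hat A=\Pi A\Pi$. The projected orbit $y_0=0$, $y_{i+1}=\Pi F_0(y_i)$ satisfies
\begin{equation}
y_i=\lambda r\sum_{j\geq1}\binom ij(-\lambda\hat A)^{j-1}Av,\qquad
y_{i+1}=F_0(y_i)+\lambda(\nn\tr Ay_i)\nn.\label{eq:proj}
\end{equation}
We will add to $F_0$ a gradient field that supplies the last term.

Put $\delta=m\lambda\leq c$, $g=Av/\|Av\|$ and $\ell=\delta r\|Av\|$. For
complex $\zeta$ with $|\zeta|\leq5$, define
\[
Y(\zeta)=\frac1m\sum_{j\geq1}\binom{m\zeta}j(-\lambda\hat A)^{j-1}g,
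\qquad\text{so that }y_i=\ell\,Y(i/m)\quad(0\leq i\leq m).
\]
Since $|\binom{m\zeta}j|\leq(5m)^j$, the $j$th term of $Y$ has norm at most
$5(5\kappa\delta)^{j-1}$. For small $c$, the series converges uniformly.
Moreover, $\nn\tr A\hat A^{j-1}g=\nn\tr A^jg=0$ for $j\leq d-1$. Therefore
\[
Y(\zeta)=\zeta g+O(\delta),\qquad\nn\tr AY(\zeta)=O(\delta^{d-1})\qquad
(|\zeta|\leq5).
\]
Choose $c$ so that $\|Y(\zeta)-\zeta g\|<1$. By Rouch\'e's theorem, for each
complex $\xi$ with $|\xi|<4$, the equation $g\tr Y(\zeta)=\xi$ has exactly one
root $\zeta(\xi)$ in $|\zeta|<5$, and this root is simple. It is holomorphic in
$\xi$, and real when $\xi$ is real. Let
\[
\phi(\xi)=\nn\tr AY(\zeta(\xi)).
\]
By Cauchy's estimates, $\phi$ and its derivatives up to order $h+2$ are
$O(\delta^{d-1})$ on $[-3,3]$.

Take a fixed smooth cutoff $\chi$ equal to $1$ for $\|x\|\leq2$ and to $0$ for
$\|x\|\geq3$, and set
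\[
\Psi(x)=\chi(x)\,\phi(g\tr x)\,\nn\tr x,\qquad
F_+(x)=F_0(x)+\lambda\ell\,(\nabla\Psi)(x/\ell),
\]
where $\Psi$ is zero for $\|x\|\geq3$. For $0\leq i\leq m$, the point
$Y(i/m)$ lies in $\cH$ and has norm below $2$, so
$\nabla\Psi(Y(i/m))=(\nn\tr AY(i/m))\nn$. By (\ref{eq:proj}),
$F_+(y_i)=y_{i+1}$. The first $m$ iterates of $F_+$ thus lie in $\cH$.

We next check that $F_+$ belongs to the class. For small $c$, we have
$\delta r\leq\ell<r/3$. Hence $F_+=F_0$ near $rv$, which remains a fixed point
with $Q=\lambda A$. For $j\leq h+1$, the $j$th derivative of $F_+-F_0$ is
$O(\lambda\delta^{d-1}\ell^{1-j})$. Since $\ell\leq1$, the derivatives and the
H\"older constant in (\ref{eq:class}) are all
\[
O(\lambda\delta^{d-1}\ell^{1-s})=O(\lambda\delta^{d-s}r^{1-s}).
\]
They are at most $1$ if the constant $C$ in (b) is large enough. Also,
$F_+(x)=x-\nabla f_+(x)$ for a smooth function $f_+$ with
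$\nabla^2f_+=\lambda A+O(\lambda\delta^{d-1})$, which is strongly convex for
small $c$.

Finally, let $\Omega=I-2\nn\nn\tr$ be the reflection in $\cH$, and put
$F_-(x)=\Omega F_+(\Omega x)$. This mapping is of the same kind and has the same
first $m$ iterates. The two fixed points $rv$ and $r\Omega v$ are at distance
$r$ from $x_0$ and $2\theta_dr$ from each other. Any estimate computed from the
common iterates misses one of them by at least $\theta_dr$.
\end{proof}

Taking $s=2$ and $d=3$ gives the statement announced in the introduction.

\begin{corollary}\label{cor:three}
Let $s=2$ and fix $\kappa>1$. There are $c,C>0$, depending only on $\kappa$,
such that for $0<\varepsilon\leq c$,
\[
\theta_3\ \leq\ \cE_m(\varepsilon\lambda/M)\ \leq\ \theta_3+C\varepsilon\qquad
\text{whenever }3\leq m\leq c\varepsilon/\lambda.
\]
\end{corollary}

The third mapping does help: reflecting the linear mapping $F_0$ with $d=2$
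shows that $\cE_2(r)\geq\theta_2>\theta_3$. The later ones improve the guarantee
by at most $C\varepsilon$. The examples live in $\R^4$, where five mappings
would determine the fixed point of a linear problem exactly. Objective values at
the iterates do not help either, because $f_+$ and $f_+\circ\Omega$ agree on
$\cH$.

Theorem \ref{thm:all} also gives a second meaning to the radius of ACX. Let
$s=2$ and $p\geq4$, with $\kappa$ fixed and $\lambda$ small. Part (a) with $d=p$
shows that $\cE_p(r)$ is at most $\theta_p+C\varepsilon$ when
$Mr\leq\varepsilon\lambda^{p-2}$. Part (b) with $d=p-1$ shows that
$\cE_p(r)\geq\theta_{p-1}$ when $C\lambda^{p-2}\leq Mr\leq1$. Up to a constant,
$p$-order ACX converges out to the distance at which every method loses the
worst-case benefit of the $p$th mapping.

\section{Applications}\label{sec:appl}

\subsection*{Gradient descent acceleration}

Let $f$ have an $M_f$-Lipschitz Hessian and a local minimizer at which the
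Hessian has spectrum in $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu\geq2$. For
$F(x)=x-\alpha\nabla f(x)$, \citet[Section 4]{LS21} cautions against descent
steps $\alpha$ that are too small or too large. Corollary \ref{cor:radius} with
$\lambda=\alpha\mu$, $\Lambda=\alpha L$ and $M=\alpha M_f$ quantifies both
risks. For a constant $\alpha$, the worst-case radius is of order
\[
\frac{\mu}{M_f}\,\min\big\{(\alpha\mu)^{\max\{0,p-3\}},\
(\alpha\mu)^{1-p}\kappa^{2-p}\big\}.
\]
Table \ref{tab:gd} lists three choices of $\alpha$.

\begin{table}[htbp]
\centering
\caption{Worst-case radius divided by $\mu/M_f$, up to constant factors}
\label{tab:gd}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}\hline
Largest order & $\alpha=1/L$ & $\alpha=1/\sqrt{\mu L}$ & $\alpha=1/\mu$\\\hline
$p=2$ & $1$ & $1$ & $1$\\
$p=3$ & $1$ & $1$ & $\kappa^{-1}$\\
$p\geq4$ & $\kappa^{3-p}$ & $\kappa^{(3-p)/2}$ & $\kappa^{2-p}$\\\hline
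\end{tabular}
\end{table}

In exact arithmetic, a small $\alpha$ costs nothing at orders two and three. The
Newton radius is kept up to $\alpha$ of order $1/\mu$ by the squared method, and
up to $\alpha$ of order $1/\sqrt{\mu L}$ by schemes with cubic steps. Since
Theorem \ref{thm:conv} concerns one extrapolation and always uses the same norm,
$\alpha$ may vary between extrapolations within these ranges. For $p\geq4$, the
middle column is the best possible. No constant descent step restores the Newton
radius.

\subsection*{The SQUAREM step length}

Theorem \ref{thm:conv} with $p=2$ also holds for the step length
$\sigma=\|\Delta x\|/\|\Delta^2x\|$ of \citet{VR08}. This step is at least
$\sigma^{(2)}$. In the notation of the proof of Lemma \ref{lem:step}, it equals
$\tau\|u_1\|/\|u_2\|\leq2\tau$. The bounds of that lemma therefore remain valid.
In Lemma \ref{lem:descent}, the constraint becomes $\|u_2\|^2=\|u_1\|^2$, and
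the polynomial $\pi$ in its proof becomes
\[
\frac{1-(1-t)^4+t^4-t^2}{t}=4-7t+4t^2\geq\frac{15}{16}.
\]
That proof needs only $\deg\pi=2$ and $\min\pi>1/2$, so the rest of the argument
is unchanged.

\section{Discussion}

The linear convergence bound for ACX is the same at every order, but the region
in which it carries over to nonlinear mappings is not. For contractions with a
Lipschitz Jacobian that is symmetric at the fixed point, squared and cubic
extrapolations already have the largest possible radius up to a constant. A
single extrapolation of higher order in each period shrinks it by a power of
$\lambda$. For a slow cluster at a small fixed fraction of the Newton radius,
the worst-case value of mappings beyond the third is negligible for every
extrapolation formula, until their number is of order $1/\lambda$.

These results concern the worst case, and their constants have not been
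optimized. The cycles of Section \ref{sec:cycles} are for the unsafeguarded
method with a fixed mapping. Imposing $\sigma^{(p)}\geq1$ does not remove those
of Theorem \ref{thm:cycle}(a), since their step lengths exceed $1/(2\nu)$, but a
line search or an adaptive descent step might. Finally, Lemmas \ref{lem:step}
and \ref{lem:descent} use the symmetry of $Q$ in the inner product that defines
the step length. Mappings such as the EM algorithm in its usual coordinates need
not have this property and are not covered.

\appendix

\part*{Appendix}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
Let $z_i=F^i(x)$. Taking the $j$th difference of the relation
$z_{i+1}-z_i=-Qz_i-N(z_i)$ gives
\begin{equation}
w_j=\tau(-\tau)^j\sum_{i=0}^j(-1)^{j-i}\binom jiN(z_i).\label{eq:w}
\end{equation}
By (\ref{eq:R}), $r\leq1$ and $r^\beta\leq\varepsilon^\beta\lambda$. For $j=0$,
(\ref{eq:N}) gives
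$\|w_0\|\leq\tau r^{1+\beta}\leq\varepsilon^\beta\tau\lambda r$. For $j\geq1$,
we use Newton's forward difference formula
\begin{equation}
z_i-x=\sum_{l=1}^j\binom il(-\tau)^{-l}u_l\qquad(0\leq i\leq j).\label{eq:fwd}
\end{equation}

Suppose first that $\tau<1/4$. Then $\Lambda>2$, so $s\geq2$ by
(\ref{eq:restr}) and $\beta=1$. From (\ref{eq:fwd}),
$\|z_i\|\leq r+C\tau^{-j}U_j$. Hence
\[
\|w_j\|\leq C\tau^{j+1}\big(r^2+\tau^{-2j}U_j^2\big)\leq
C\big(\tau r^2+\tau^{2-p}U_j^2\big).
\]
The claim follows from $r\leq\varepsilon\lambda$ and
$\tau^{2-p}\leq(2\Lambda)^{p-2}\leq2^{p-2}\varepsilon/r$.

Now suppose that $\tau\geq1/4$. Then (\ref{eq:fwd}) gives
$\|z_i-x\|\leq Cr/\tau$. Expanding $N$ at the current point $x$,
\[
N(z_i)=N(x)+\sum_{k=1}^h\frac1{k!}D^kN(x)[z_i-x,\dots,z_i-x]
+O\big((r/\tau)^s\big).
\]
The constant term cancels in (\ref{eq:w}). By (\ref{eq:fwd}), the term of degree
$k$ is $1/k!$ times a sum of expressions
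\[
\binom i{l_1}\cdots\binom i{l_k}\,(-\tau)^{-(l_1+\dots+l_k)}\,
D^kN(x)[u_{l_1},\dots,u_{l_k}],\qquad1\leq l_1,\dots,l_k\leq j.
\]
The product of binomial coefficients is a polynomial in $i$ of degree
$l_1+\dots+l_k$. Its $j$th difference vanishes unless this degree is at least
$j$, in which case the power of $\tau$ has modulus at most $C\tau^{-j}$.
Furthermore, $\|D^kN(x)\|r^k\leq r^{1+\beta}$. This is (\ref{eq:N}) for $k=1$,
and follows from (\ref{eq:class}) and $r\leq1$ for $k\geq2$. Substituting in
(\ref{eq:w}),
\[
\|w_j\|\leq C\tau r\big(r^\beta+\tau^{j-s}r^{s-1}\big).
\]
If $j\leq s$, then $\tau^{j-s}\leq C$. If $j>s$, then
$\tau^{j-s}\leq C\underline\lambda^{1+s-p}$. In both cases
$\tau^{j-s}\leq C\underline\lambda^{1-\max\{1,p-s\}}$. By (\ref{eq:R}),
$\tau^{j-s}r^{s-1}\leq C\varepsilon^{s-1}\underline\lambda\leq
C\varepsilon^\beta\lambda$. Hence $\|w_j\|\leq C\varepsilon^\beta\tau\lambda r$.
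\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $r\leq\varepsilon R_p$, with $\eta=\varepsilon^\beta$ small. Since
$\|\Delta x\|\geq\lambda r-r^{1+\beta}\geq\lambda r/2$, there is a unique scale
$\tau$ at which $U_{p-1}=r$, and $\tau\leq2/\lambda$. At the scale
$1/(2\Lambda)$ we have $\|T\|\leq1/2$, and Lemma \ref{lem:defect} gives by
induction $\|u_{j+1}\|\leq r/2+O(\eta r)<r$ for $j<p$. Therefore
$\tau>1/(2\Lambda)$.

From now on we work at the scale $\tau$. For $j<p$, we have $\|u_j\|\leq r$, and
$\|w_j\|=O(\eta r)$ by Lemma \ref{lem:defect}. For $1\leq j\leq p-1$, the
symmetry of $T$ gives
\[
\|u_j\|^2=\langle u_{j+1}-w_j,u_{j-1}\rangle+\langle u_j,w_{j-1}\rangle
\leq r\|u_{j+1}\|+O(\eta r^2).
\]
Starting from an index $j\geq1$ with $\|u_j\|=r$ and moving upward, we find that
$\|u_{p-1}\|$ and $\|u_p\|$ are both at least $(1-O(\eta))r$.

Let $b=\langle u_{p-1},Tu_{p-1}\rangle$. Since $Tu_{p-2}=u_{p-1}-w_{p-2}$,
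\[
\langle u_{p-1},Tu_{p-2}\rangle\geq(1-O(\eta))r^2,\qquad
\langle u_{p-2},Tu_{p-2}\rangle\leq(1+O(\eta))r^2.
\]
The Cauchy--Schwarz inequality for the form defined by $T$ yields
$b\geq(1-O(\eta))r^2$. As $u_p=Tu_{p-1}+w_{p-1}$ and $\|u_p\|\geq r/2$, it
follows that
\[
\langle u_p,u_{p-1}\rangle\geq(1-O(\eta))b>0,\qquad
\|u_p\|^2\leq(1+O(\eta))\|Tu_{p-1}\|^2\leq(1+O(\eta))\tau\Lambda b.
\]
The first inequality gives the asserted sign. For small $\eta$, we also obtain
\[
\frac1{2\Lambda}\leq\sigma=\tau\,\frac{\langle u_p,u_{p-1}\rangle}{\|u_p\|^2}
\leq\tau\,\frac{\|u_{p-1}\|}{\|u_p\|}\leq2\tau\leq\frac4\lambda.
\]
Finally, $\sigma^j\|\Delta^jx\|\leq2^j\|u_j\|\leq2^pr$ for $j<p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
For $0\leq i,j\leq p-1$, let $B_{ij}=\langle u_i,Tu_j\rangle$. This matrix is
positive semidefinite, and it is nearly constant along antidiagonals. Indeed,
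for $i,j\leq p-2$, both $B_{i+1,j}$ and $B_{i,j+1}$ are within $VW$ of
$\langle u_{i+1},u_{j+1}\rangle$. Choose one entry $b_l$ on each antidiagonal
$i+j=l$, and define a linear functional on polynomials of degree at most $2p-2$
by $\mathcal L(t^l)=b_l$. Then
\begin{equation}
B_{ij}=\mathcal L(t^{i+j})+O(VW).\label{eq:hankel}
\end{equation}
If $0\leq i\leq j\leq p$ and $(i,j)$ is neither $(0,0)$ nor $(p,p)$, then $i<p$
and $j\geq1$. Hence
\[
\langle u_i,u_j\rangle=B_{i,j-1}+O(VW)=\mathcal L(t^{i+j-1})+O(VW).
\]
By the constraint on $u_p$, the decrease to be estimated equals
\[
G=\|u_0\|^2-\Big\|\sum_{j=0}^p(-1)^j\binom pju_j\Big\|^2
+\|u_p\|^2-\langle u_p,u_{p-1}\rangle.
\]
The two excluded products, $\|u_0\|^2$ and $\|u_p\|^2$, cancel in this
expression. So $G=\mathcal L(\pi)+O(VW)$, where
\[
\pi(t)=\frac{1-(1-t)^{2p}+t^{2p}-t^{2p-1}}t
=1+\frac{1-t}t\big[1-(1-t)^{2p-1}-t^{2p-1}\big].
\]
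The bracket is the expression expanded in the linear convergence proof of
\citet{LS21}; here we need its sign on the whole real line. The sum
$(1-t)^{2p-1}+t^{2p-1}$ is at most $1$ on $[0,1]$ and at least $1$ elsewhere.
The bracket thus has the sign of $t(1-t)$, and $\pi\geq1$ on $\R$.

The polynomial $\pi$ has degree $2p-2$ and leading coefficient $2p-1$. For a
small $c>0$, the polynomial $\pi(t)-\frac12-c\sum_{j<p}t^{2j}$ is therefore
nonnegative on $\R$, and so it is a sum of two squares of real polynomials of
degree at most $p-1$. For either of them, say $g(t)=\sum_{j<p}g_jt^j$, equation
(\ref{eq:hankel}) gives
\[
\mathcal L(g^2)=\sum_{i,j<p}g_ig_jB_{ij}+O(VW)\geq-CVW.
\]
Applying (\ref{eq:hankel}) also to the terms $t^{2j}$, we conclude that
$G\geq\frac12B_{00}+cE-CVW$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nil}]
The determinant of a $2\times2$ matrix is the sum of the determinants of its
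symmetric and skew parts, and the latter is nonnegative. The symmetric part of
$K$ thus has determinant at most $\det K<0$. Hence there is a unit vector $a$
with $|a\tr Ka|\geq|\det K|^{1/2}$. Let $b$ be $Ka$ rotated counterclockwise by
a right angle. Then $b\tr Ka=0$, so $(Kab\tr)^2=0$. Also
$(ab\tr)_{12}-(ab\tr)_{21}=a\tr Ka$. The matrix
\[
H=\frac{X_{12}-X_{21}}{a\tr Ka}\,ab\tr-X
\]
is therefore symmetric, makes $K(X+H)$ nilpotent, and satisfies the stated
bound.
\end{proof}

\end{document}
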